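# A Lindeberg–Feller theorem for concave likelihood-based regression with finite-support response variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the maximum likelihood estimator is asymptotically normal in regression models that interval-censor a latent variable with a log-concave density. Ekvall and Bottai (2023) gave sufficient conditions, including a smooth and strictly log-concave density, bounded predictors, finitely many categories, and linearly growing information. With the number of parameters fixed, we remove all of these. For every log-concave density, our conditions are necessary and sufficient for the estimator to be asymptotically normal and equivalent to the normalized score while the leverages vanish. Under a tail condition satisfied by the normal, logistic, Laplace, and extreme value densities, they are also necessary for convergence in distribution alone, again with vanishing leverages. The constant in the tail condition is sharp.

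## 1 Introduction

Binary outcomes, ordinal scores, rounded measurements, and interval-censored event times can all be modeled by recording which interval contains a latent variable. If the latent density is log-concave and the endpoints are affine in the parameter, then the log-likelihood is concave (Burridge, 1981; Pratt, 1981).

Ekvall and Bottai (2023) use concavity to prove asymptotic normality of the maximum likelihood estimator (their Theorem 3.1, called Theorem 2 in their Supporting Information). They assume a positive, continuously differentiable, and strictly log-concave density. They also assume a fixed finite support, bounded and separated endpoints, and a condition making the information grow linearly. This excludes Laplace errors, rare categories, unbounded predictors, and measurements whose precision improves with the sample size.

Weaker sufficient conditions are known in special cases. Haberman (1977) treats exponential response models, and Gouriéroux and Monfort (1981) the logit model. Fahrmeir and Kaufmann (1985, 1986) treat smooth generalized linear and discrete response models by controlling the Hessian near the true parameter. Hjort and Pollard (2011) give weak conditions for logistic regression, the simplest being that the standard errors of all linear predictors tend to zero. More recently, Sablica et al. (2026) study existence and uniqueness of estimates in categorical response models, and Chardon et al. (2026) study the logistic likelihood ratio in finite samples.

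Necessary and sufficient conditions are classical for least squares (Eicker, 1963; Huber, 1973) and for the log-likelihood ratio of two product measures (Oosterhoff and van Zwet, 1979). Those statistics are sums of independent variables. The maximum likelihood estimator is not, and we know of no corresponding result for it with arbitrary designs, even in logistic regression.

We give such a result. Lindeberg's condition on the scores turns out to be insufficient, because an observation with negligible information can still constrain the estimator. The missing condition concerns tail probabilities that increase substantially when a linear predictor moves by a few standard errors. Section 3 states the results, Appendix A contains examples, and Appendix B contains proofs.

## 2 Model

Let $r$ be a log-concave density on $\mathbb R$ with distribution function $R$. Suppose $Y_1,\dots,Y_n$ are independent, $Y_i\in\{1,\dots,k_i\}$, with mass functions
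$$
f^i_\theta(j)=R\{c_{ij}(\theta)\}-R\{c_{i,j-1}(\theta)\}. \tag{1}
$$
Here $c_{i0}=-\infty$, $c_{ik_i}=\infty$, and the *cut points* are $c_{ij}(\theta)=z_{ij}^{\mathsf T}\theta+m_{ij}$, $1\le j<k_i$, with $z_{ij}$ and $m_{ij}$ known and non-stochastic. The parameter set $\Theta\subseteq\mathbb R^d$ is convex, and on it the cut points are nondecreasing in $j$. This is the model of Ekvall and Bottai with intervals that partition the line, as they do in all of those authors' examples.

**Example 1** (Cumulative probability models). Take $c_{ij}=\alpha_j+x_i^{\mathsf T}\beta$. Logistic and probit regression have $k_i=2$.

**Example 2** (Interval-censored regression). If $x_i^{\mathsf T}\beta+\sigma W_i$ is grouped at known points $t_{ij}$ and $W_i$ has density $r$, take $\theta=(1,\beta)/\sigma$ and $z_{ij}=(t_{ij},-x_i)$.

The dimension $d$ is fixed. Everything else, including $r$ and the true parameter $\theta_*\in\Theta$, may depend on $n$. We assume every category has positive probability at $\theta_*$ and the Fisher information $\mathcal I_n$ at $\theta_*$ is nonsingular. Write $c_{ij}=c_{ij}(\theta_*)$, and define the normalized scores and the largest leverage by
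$$
s_i=\mathcal I_n^{-1/2}\nabla\log f^i_{\theta_*}(Y_i),\qquad S_n=\sum_{i=1}^n s_i,\qquad h_n=\max_i\mathbb E\|s_i\|^2 .
$$
A maximum likelihood estimator (MLE) is any $\hat\theta_n$ that maximizes the likelihood over $\Theta$ with probability tending to one. Put $\hat u_n=\mathcal I_n^{1/2}(\hat\theta_n-\theta_*)$.

## 3 Asymptotic properties

### 3.1 Arbitrary log-concave densities

Let $\sigma_{ij}=(z_{ij}^{\mathsf T}\mathcal I_n^{-1}z_{ij})^{1/2}$ be the nominal standard error of a cut point. The *tails* of that cut point are the events $\{Y_i\le j\}$ and $\{Y_i>j\}$. For a tail $T$ and $t\ge0$, set
$$
p_T(t)=\begin{cases}R(c_{ij}+t\sigma_{ij}),&T=\{Y_i\le j\},\\ 1-R(c_{ij}-t\sigma_{ij}),&T=\{Y_i>j\}.\end{cases}
$$
With $\max\emptyset=0$, define
$$
e_i(t)=\max\{p_T(t): T\text{ is a tail of }Y_i,\ p_T(t)\ge\tfrac32p_T(0)\},\qquad L_n(t)=\sum_{i=1}^n e_i(t).
$$
Our conditions, as $n\to\infty$, are the following.

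- **(a)** For every $t>0$, eventually $\{\theta:\|\mathcal I_n^{1/2}(\theta-\theta_*)\|\le t\}\subseteq\Theta$.
- **(b)** For every $t>0$, $L_n(t)\to0$.
- **(c)** $\sum_i\mathbb E(\|s_i\|^2;\|s_i\|>1)\to0$.

**Theorem 3.1.** *If (a)–(c) hold, then $h_n\to0$, an MLE exists, and every MLE satisfies*
$$
\hat u_n=S_n+o_{\mathsf P}(1)\quad\text{and}\quad \hat u_n\rightsquigarrow\mathcal N(0,I_d). \tag{2}
$$
*Moreover, the likelihood ratio statistic for a true affine hypothesis of fixed codimension $m$ converges in distribution to $\chi^2_m$.*

*Conversely, if some MLE satisfies (2), and either $h_n\to0$ or the $k_i$ are uniformly bounded, then (a)–(c) hold.*

Ekvall and Bottai's proof establishes both parts of (2). Thus, with bounded $k_i$ as in their setting, Theorem 3.1 characterizes that conclusion without any side condition. The following special case is easy to check.

**Corollary 3.2.** *If (a) holds and the largest possible value of $\max_i\|s_i\|$ tends to zero, then the conclusions of the first part of Theorem 3.1 hold.*

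Suppose $\theta_*$ is a fixed interior point of a fixed $\Theta$ and the unnormalized scores are uniformly bounded. Then the corollary needs only $\lambda_{\min}(\mathcal I_n)\to\infty$. Ekvall and Bottai show that their assumptions give bounded scores and $\lambda_{\min}(\mathcal I_n)\ge\epsilon n$, so their theorem for model (1) follows.

### 3.2 Densities with regular tails

The converse in Theorem 3.1 uses the link between the estimator and the score. It is harder to draw conclusions from the distribution of the estimator alone. We use a condition on the ratio familiar from von Mises' conditions in extreme value theory.

**Assumption 1.** The density $r$ does not depend on $n$ and is positive on $\mathbb R$. With $r'$ its right derivative,
$$
\liminf_{w\to-\infty}\frac{r'(w)R(w)}{r(w)^2}>\frac12,\qquad \liminf_{w\to\infty}\frac{-r'(w)\{1-R(w)\}}{r(w)^2}>\frac12 .
$$

Under Assumption 1, fix $\nu>2$ such that both lower limits exceed $1-1/\nu$. For the normal, logistic, Laplace, and extreme value densities both limits equal one, so any $\nu>2$ can be used.

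**Theorem 3.3.** *Suppose Assumption 1 holds. Then (a) and (b) imply (c), and hence $h_n\to0$ and (2). Conversely, if $h_n\to0$ and, for some MLE, $\hat u_n$ converges in distribution to a nonsingular normal law, then (a) and (b) hold.*

This has the form of the Lindeberg–Feller theorem: $h_n\to0$ and $\hat u_n\rightsquigarrow\mathcal N(0,I_d)$ hold together if and only if (a) and (b) do. When leverages vanish, a nonsingular normal limit must therefore be standard, and likelihood ratio tests are then automatically valid. The information can also be estimated by plugging in $\hat\theta_n$ (Theorem B.6). The condition $h_n\to0$ cannot be omitted from the converse (Appendix A.2).

**Corollary 3.4.** *Under Assumption 1, (b) holds if $\sum_i\max_j\sigma_{ij}^{\nu}\to0$.*

In Example 2 with known scale and design matrix $X$, it thus suffices that $\mathcal I_n\succeq\epsilon X^{\mathsf T}X$ and that the least squares leverages vanish. The predictors need not be bounded, and the grouping points are otherwise arbitrary.

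**Corollary 3.5.** *In binary logistic regression with $\Theta=\mathbb R^d$, let $\sigma_i^2=x_i^{\mathsf T}\mathcal I_n^{-1}x_i$. Then $h_n\to0$ and $\hat u_n\rightsquigarrow\mathcal N(0,I_d)$ if and only if*
$$
\sum_{i:\,t\sigma_i\ge1}\exp(t\sigma_i-|x_i^{\mathsf T}\theta_*|)\to0\quad\text{for every }t>0. \tag{3}
$$

The last result shows that the strict inequalities in Assumption 1 cannot be weakened.

**Proposition 3.6.** *There is a fixed, positive, log-concave $r$ with both lower limits in Assumption 1 at least $1/2$, and a binary regression with $d=1$, such that $h_n\to0$ and $\hat u_n\rightsquigarrow\mathcal N(0,1)$ but (b) fails. The likelihood ratio statistic for $\theta=\theta_*$ converges in distribution to $\chi_1^2/3$.*

## 4 Conclusion

With a fixed number of parameters, log-concavity supplies all the smoothness that asymptotic normality requires. For the common links and vanishing leverages there are exactly two obstructions: a nearby boundary of the parameter set, and rare tails whose probabilities are sensitive to the parameter. We do not treat diverging $d$, nor do we characterize convergence in distribution alone when leverages do not vanish.

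## Appendix A

### A.1 One remote observation

Consider logistic regression with $\theta_*=(1,0)$ and $x_i=(1,(-1)^i)$ for $i<n$. If $x_n=(n,0)$, then $\sigma_n\asymp n^{1/2}$ diverges, but (3) holds.

If instead $x_n=(n,n^2)$, the last observation has information $O(n^4e^{-n})$, so the scores satisfy Lindeberg's condition. However, $\sigma_n\asymp n^{3/2}$ and (3) fails. By Theorem 3.3, $\hat u_n$ has no nonsingular normal limit.

### A.2 One finely rounded observation

Let $Y_1$ be an $\mathcal N(\theta,1)$ variable grouped at $\{j/n:|j|\le n^2\}$, let $\theta_*=0$, and let $z_{ij}=0$ for $i>1$. Then $\mathcal I_n\to1$, and with probability tending to one the MLE is the midpoint of the observed interval. Hence $\hat u_n\rightsquigarrow\mathcal N(0,1)$, although $h_n=1$ and (b) fails.

### A.3 A density on the boundary of Assumption 1

*Proof of Proposition 3.6.* We specify $r$ through $J=r\circ R^{-1}$, which is concave exactly when $r$ is log-concave (Bobkov, 1996). Let $x_l=\exp\{-(l!)^2\}$ and
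$$
J(x)=J(1-x)=\sum_{l\ge1}l!\,\min\{x,(x_lx)^{1/2}\},\qquad 0<x\le1/2 .
$$
Then $J$ is concave. For large $l$ we have $J(x)\le3\,l!\,x$ on $[x_{l+1}^{1/2},x_l]$, so $1/J$ is not integrable at zero. Thus $R^{-1}(x)=\int_{1/2}^x dy/J(y)$ defines a symmetric log-concave density that is positive on $\mathbb R$. Since $J(x)/x^{1/2}$ is nondecreasing on $(0,1/2]$, we have $r'R/r^2=xJ'(x)/J(x)\ge1/2$ at $x=R<1/2$.

Put $c_l=R^{-1}(x_l)$, $\omega_l=x_l/J(x_l)$, and $\xi_l(w)=R(c_l+w\omega_l)/x_l$. Then $\xi_l(0)=1$ and $\xi_l'=J(x_l\xi_l)/J(x_l)$. The $l$th term of the series dominates near $x_l$, so $J(x_l\xi)/J(x_l)\to\xi^{1/2}$ locally uniformly in $\xi\ge1$. Hence $\xi_l(w)\to(1+w/2)^2$ locally uniformly in $w\ge0$. Also $\xi_l\le1$ for $w\le0$. We can therefore choose $g_l\to\infty$ so slowly that $x_lg_l^2\to0$ and
$$
\xi_l(ug_l)/g_l^2\to\max(u,0)^2/4\quad\text{for every }u\in\mathbb R .
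$$

Let $\theta_*=0$, $\Theta=\mathbb R$, and $M_l=\lfloor4/(9x_lg_l^2)\rfloor$. Take $M_l$ remote observations with each of the cut points $c_l\pm g_l\omega_l\theta$. Their total information is $2M_lx_lg_l^2/(1-x_l)\to8/9$. Add $l$ central observations with cut point $z_l\theta$, choosing $z_l$ to make the total information one. Other sample sizes are filled with uninformative observations. Then $h_n\to0$.

Since $M_lx_l\to0$, with probability tending to one no remote observation falls in its lower category. On that event their log-likelihood ratio at $\theta=u$ tends to $-u^2/9$. By Lemma B.4 below, applied to the central observations alone, their log-likelihood ratio is $uG_n/3-u^2/18+o_{\mathsf P}(1)$, where $G_n\rightsquigarrow\mathcal N(0,1)$.

The sum is $uG_n/3-u^2/6+o_{\mathsf P}(1)$. By concavity, its maximizer is $G_n+o_{\mathsf P}(1)$ and twice its maximum is $G_n^2/3+o_{\mathsf P}(1)$. Finally, the remote observations contribute $2t^2/9+o(1)$ to $L_n(t)$. □

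## Appendix B

We reparameterize by $u=\mathcal I_n^{1/2}(\theta-\theta_*)$. Thus the true parameter is $0$, $\mathcal I_n=I_d$, and $\sigma_{ij}=\|z_{ij}\|$. Let
$$
B(t)=\{u:\|u\|\le t\},\qquad \lambda_i(u)=\log\frac{f_u^i(Y_i)}{f_0^i(Y_i)},\qquad \Lambda=\sum_i\lambda_i .
$$
The map $(a,b)\mapsto R(b)-R(a)$ is log-concave on $a\le b$, as are $R$ and $1-R$ (Ekvall and Bottai, 2023, Lemma B.1). Hence $\lambda_i$ is concave and $\lambda_i(u)\le u^{\mathsf T}s_i$.

We use the convexity lemma: concave random functions that converge pointwise in probability to a finite deterministic limit do so uniformly on compact sets (Hjort and Pollard, 2011). We also use three elementary implications, in which $T$ is a tail of $Y_i$:
$$
B(t)\subseteq\Theta\ \Longrightarrow\ \|z_{ij}-z_{i,j-1}\|\le(c_{ij}-c_{i,j-1})/t\quad(1<j<k_i), \tag{4}
$$
$$
p_T(t)\ge\tfrac32p_T(0)\ \Longrightarrow\ \|\mathbb E(s_i\mid T)\|\ge1/(3t), \tag{5}
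$$
$$
\|\mathbb E(s_i\mid T)\|\ge2\gamma\ \Longrightarrow\ \mathsf P(T)\le\gamma^{-2}\mathbb E(\|s_i\|^2;\|s_i\|>\gamma). \tag{6}
$$
The first holds because cut points are ordered on $\Theta$. The second holds because $\log\mathsf P_u(T)$ is concave with gradient $\mathbb E(s_i\mid T)$ at zero. The third follows by splitting $\mathbb E(\|s_i\|;T)$ at $\|s_i\|=\gamma$.

Let $V(t)$ be the set of $2d$ points on the coordinate axes with norm $t\sqrt d$. For every $z$, some $v\in V(t)$ has $z^{\mathsf T}v\ge t\|z\|$. This has two consequences.

- **(V1)** A convex set that meets every unit ball centered in $V(t+1)$ contains $B(t)$. In particular, (a) holds whenever $\hat u_n$ has a nonsingular normal limit.
- **(V2)** For every tail $T$, some $v\in V(t+K)$ satisfies $\mathsf P_u(T)\ge p_T(t)$ for all $u\in\Theta$ with $\|u-v\|\le K$.

### B.1 Local behavior of the log-likelihood

Put $q=\min(R,1-R)$. Define $\omega=q/r$ where $q>0$, and $\omega=0$ elsewhere. The *speed* of a cut point is $g=\sigma_{ij}/\omega(c_{ij})$. Its *smaller tail* is $\{Y_i\le j\}$ if $R(c_{ij})\le1/2$, and $\{Y_i>j\}$ otherwise. For that tail, $g=\|\mathbb E(s_i\mid T)\|$.

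**Lemma B.1.** *(i) If $q(w)>0$, then on $[w-\omega(w)/4,\,w+\omega(w)/4]$ the function $\log r$ is $2/\omega(w)$-Lipschitz, and $r$ is within a factor of two of $r(w)$.*

*(ii) If a cut point of $Y_i$ has $tg\ge2$, then its smaller tail satisfies $\frac32p_T(0)\le p_T(t)\le e_i(t)$.*

*Proof.* Log-concavity of $R$ and $1-R$ gives $-r/(1-R)\le r'/r\le r/R$ almost everywhere on $\{q>0\}$. Thus $|(\log r)'|\le1/\omega$. Where $R\le1/2$, we get $\omega'=1-Rr'/r^2\in[0,2]$, and symmetrically $\omega'\in[-2,0]$ where $R\ge1/2$.

At a finite lower endpoint of the support, the concave function $\log R$ tends to $-\infty$, so $r/R\to\infty$ and $\omega\to0$. The upper endpoint is symmetric. Hence $\omega$ is 2-Lipschitz on $\mathbb R$, and is at least $\omega(w)/2$ on the stated interval. This proves (i).

For (ii), suppose by symmetry that the cut point $c$ has $R(c)\le1/2$. Since $r/(1-R)$ is nondecreasing, $r(w)\ge r(c)/4$ whenever $w\ge c$ and $R(w)\le3/4$. Therefore $R\{c+2\omega(c)\}\ge\min\{3/4,\,3R(c)/2\}=3R(c)/2$. □

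Call an interval $(a,b)$ with endpoints in $\{q>0\}\cup\{\pm\infty\}$ *short* if it is bounded and $b-a\le\max\{\omega(a),\omega(b)\}/8$. Call it *long* otherwise. By Lemma B.1(i), a long interval has probability at least $q(w)/16$ for each finite endpoint $w$.

We next remove the cut points that move quickly. Given $t>0$, call a cut point *fast* if $tg\ge2$. Let $j^-$ be the largest index of a fast cut point of $Y_i$ with $R(c_{ij})\le1/2$, or $0$ if there is none. Let $j^+$ be the smallest index of a fast cut point with $R(c_{ij})>1/2$, or $k_i$ if there is none. The response *clipped at level $t$* is
$$
\tilde Y_i=\min\{\max(Y_i,j^-+1),\,j^+\}.
$$
It follows a model of the form (1) whose cut points, those with $j^-<j<j^+$, are not fast. Tildes denote quantities in that model, in the same coordinates $u$. In particular, $\tilde s_i=\mathbb E(s_i\mid\tilde Y_i)$.

**Lemma B.2.** *If $B(t)\subseteq\Theta$, then the response clipped at level $t$ satisfies:*

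1. *$\mathsf P_u(Y_i\ne\tilde Y_i)\le2e_i(t)$ for $u\in B(t)$;*
2. *$|\tilde\lambda_i(u)|\le256\|u\|/t$ for $u\in B(t/256)$, and hence $\|\tilde s_i\|\le256/t$;*
3. *$\mathbb E\|s_i-\tilde s_i\|^2\le2\,\mathbb E(\|s_i\|^2;\|s_i\|>1)+8\,\mathsf P(Y_i\ne\tilde Y_i)$.*

*Proof.* Part 1 follows from Lemma B.1(ii).

For part 2, put $\epsilon=2\|u\|/t$ and consider an interval of the clipped model. Each finite endpoint $w$ moves by at most $\epsilon\omega(w)$. If the interval is long, each endpoint changes its probability by at most $2\epsilon q(w)$, so the relative change is at most $64\epsilon$.

If the interval is short, let $w$ be the endpoint with the larger $\omega$. The original and moved intervals both lie within $\omega(w)/4$ of $w$. The affine map between them moves points by at most $\epsilon\omega(w)$, and by (4) its slope is within $\epsilon$ of one. By Lemma B.1(i), the ratio of the probabilities lies between $(1-\epsilon)e^{-2\epsilon}$ and $(1+\epsilon)e^{2\epsilon}$. In both cases the relative change is at most $64\epsilon\le1/2$, which gives part 2.

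For part 3, let $\phi(y)$ be the value of $s_i\mathbb I(\|s_i\|\le1)$ at $Y_i=y$. Conditional expectation is an orthogonal projection, so $\mathbb E\|s_i-\tilde s_i\|^2\le\mathbb E\|s_i-\phi(\tilde Y_i)\|^2$. Now use
$$
\|s_i-\phi(\tilde Y_i)\|\le\|s_i\|\mathbb I(\|s_i\|>1)+2\,\mathbb I(Y_i\ne\tilde Y_i).\qquad\square
$$

The next lemma takes the place of a Taylor expansion and needs no second derivatives.

**Lemma B.3.** *Let $\lambda$ be the log-likelihood ratio and $s$ the score of one observation from a model of the form (1). Suppose $|\lambda(\pm u)|\le\epsilon\le1/32$ for every outcome. Put $\tau=\mathbb E(u^{\mathsf T}s)^2$ and $D=u^{\mathsf T}s-\lambda(u)$. Then, with absolute implied constants,*
$$
\mathbb E\lambda(u)^2=\{1+O(\epsilon^{1/2})\}\tau,\qquad \mathbb ED=\{\tfrac12+O(\epsilon^{1/2})\}\tau,
$$
$$
\mathbb ED^2\le4\epsilon\tau,\qquad \mathbb E(e^{\lambda(u)/2}-1)^2\le2\tau .
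$$

*Proof.* Concavity gives $\lambda(u)\le u^{\mathsf T}s\le-\lambda(-u)$, so $0\le D\le2\epsilon$. Write $\lambda=\lambda(u)$. Since $\mathbb Es=0$ and $\mathbb Ee^\lambda=1$,
$$
\mathbb ED=\mathbb E(e^\lambda-1-\lambda)=\{\tfrac12+O(\epsilon)\}\mathbb E\lambda^2\le\mathbb E\lambda^2 .
$$
Thus $\mathbb ED^2\le2\epsilon\,\mathbb E\lambda^2$. The triangle inequality in $L_2$ gives the first claim and $\mathbb E\lambda^2\le2\tau$. The other claims follow, the last because $|e^{\lambda/2}-1|\le|\lambda|$. □

### B.2 Asymptotics with arbitrary log-concave densities

Let $o_i(u)$ be $\mathsf P_u(\tilde Y_i=y,\,Y_i\ne y)$ evaluated at $y=\tilde Y_i$. This is the mass that clipping added to the observed category. Define
$$
\Pi(u)=-\sum_i\log\{1-o_i(u)/\tilde f_u^i(\tilde Y_i)\}.
$$
With $Y$ and $\tilde Y$ the response vectors, $e^{-\Pi(u)}=\mathsf P_u(Y=\tilde Y\mid\tilde Y)$. Hence
$$
\mathbb E\big[e^{\tilde\Lambda(u)}\{1-e^{-\Pi(u)}\}\big]=\mathsf P_u(Y\ne\tilde Y). \tag{7}
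$$

**Lemma B.4.** *Suppose (c) holds, $t_n\to\infty$, $B(t_n)\subseteq\Theta$, and the responses clipped at level $t_n$ satisfy $\sum_i\mathsf P(Y_i\ne\tilde Y_i)\to0$. Then $h_n\to0$, $S_n-\tilde S_n=o_{\mathsf P}(1)$, and $S_n\rightsquigarrow\mathcal N(0,I_d)$. Moreover, $\Pi(0)=o_{\mathsf P}(1)$ and, uniformly on compact sets,*
$$
\tilde\Lambda(u)=u^{\mathsf T}S_n-\|u\|^2/2+o_{\mathsf P}(1),\qquad \Lambda(u)=\tilde\Lambda(u)-\Pi(u)+o_{\mathsf P}(1). \tag{8}
$$

*Proof.* By Lemma B.2, $\sum_i\mathbb E\|s_i-\tilde s_i\|^2\to0$ and $\max_i\|\tilde s_i\|\le256/t_n$. This gives $h_n\to0$, $S_n-\tilde S_n=o_{\mathsf P}(1)$, and $\operatorname{cov}(\tilde S_n)\to I_d$. Lindeberg's theorem gives the normal limit.

By Lemma B.3, $u^{\mathsf T}\tilde S_n-\tilde\Lambda(u)$ has mean tending to $\|u\|^2/2$ and variance tending to zero. The convexity lemma gives the first part of (8). For the second, $\Lambda(u)=\tilde\Lambda(u)-\Pi(u)+\Pi(0)$ on $\{Y=\tilde Y\}$, and $\Pi(0)=o_{\mathsf P}(1)$ by (7). □

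*Proof of Theorem 3.1.* Suppose (a)–(c) hold. Choose $t_n\to\infty$ so slowly that $B(t_n)\subseteq\Theta$ and $L_n(t_n)\to0$. By Lemma B.2, Lemma B.4 applies and the right side of (7) tends to zero for every $u$. Since $\tilde\Lambda(u)=O_{\mathsf P}(1)$, it follows that $\Pi(u)=o_{\mathsf P}(1)$. Thus
$$
\Lambda(u)=u^{\mathsf T}S_n-\|u\|^2/2+o_{\mathsf P}(1),
$$
uniformly on compact sets by the convexity lemma.

For any $\epsilon>0$, with probability tending to one, $\Lambda(S_n)$ exceeds every value of $\Lambda$ on the sphere of radius $\epsilon$ about $S_n$. By concavity, maximizers then exist and all lie inside that sphere. This proves (2). The same argument on a subspace shows that the likelihood ratio statistic is $\|QS_n\|^2+o_{\mathsf P}(1)$, where $Q$ is a non-stochastic orthogonal projection of rank $m$.

For the converse, suppose (2) holds. Then (a) holds by (V1). We prove the rest in three steps.

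*Step 1: Lindeberg's condition.* We first show that bounded $k_i$ imply $h_n\to0$. Otherwise, along a subsequence, some coordinate of some $s_i$ has variance at least $\epsilon>0$. Along a further subsequence, that coordinate of $s_i$ and of $S_n-s_i$ converge in distribution to independent $\xi$ and $\zeta$ with a standard normal sum.

By Cramér's theorem (Feller, 1971, Section XV.8), independent summands of a normal variable are normal or constant. Since $\xi$ has finite support, it is constant, so $\operatorname{var}\zeta=1$. But Fatou's lemma gives $\mathbb E\zeta^2\le1-\epsilon$, a contradiction.

Thus $h_n\to0$ in either case. Feller's converse to Lindeberg's theorem (Feller, 1971, Section XV.6), applied to each coordinate, now gives
$$
\sum_i\mathbb E(\|s_i\|^2;\|s_i\|>\gamma)\to0\quad\text{for every }\gamma>0. \tag{9}
$$
In particular, (c) holds. By (6), clipping at any fixed level gives $\sum_i\mathsf P(Y_i\ne\tilde Y_i)\to0$. Hence Lemma B.4 applies for some $t_n\to\infty$.

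*Step 2: the penalty vanishes at the estimator.* Define
$$
\bar\Pi(u)=-\sum_i\log\{1-o_i(u)/\tilde f_0^i(\tilde Y_i)\}_+ .
$$
The quantity $\{\tilde f_0^i(\tilde Y_i)-o_i(u)\}_+$ is the probability of a possibly empty interval whose endpoints are constant or affine in $u$. Thus $\bar\Pi$ is convex.

On any fixed ball, $\tilde f_u^i/\tilde f_0^i\to1$ uniformly by Lemma B.2. Also $\log(1-\kappa x)/\log(1-x)\to1$ as $\kappa\to1$, uniformly in $0<x\le1-e^{-K}$. Consequently, for every $K$, $\Pi-\bar\Pi\to0$ uniformly on the part of $B(K)$ where either function is at most $K$.

Since $\Lambda(\hat u_n)\ge0$ with probability tending to one, (8)shows that $\Pi(\hat u_n)=O_{\mathsf P}(1)$. For fixed $\alpha\in(0,1)$, convexity therefore gives $\Pi(\alpha\hat u_n)\le\alpha\bar\Pi(\hat u_n)+o_{\mathsf P}(1)$. Substituting this, (2), and (8) in $\Lambda(\alpha\hat u_n)\le\Lambda(\hat u_n)$ yields
$$
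(1-\alpha)\bar\Pi(\hat u_n)\le(1-\alpha)^2\|S_n\|^2/2+o_{\mathsf P}(1).
$$
Letting $\alpha\uparrow1$ shows that $\bar\Pi(\hat u_n)=o_{\mathsf P}(1)$.

*Step 3: condition (b).* Fix $t,K>0$. When $e_i(t)>0$, let $T_i$ be a tail attaining it. By (5), (6), and (9), for large $n$ every $T_i$ is the smaller tail of a fast cut point. Hence $Y_i\ne\tilde Y_i$ on $T_i$, and $T_i$ is contained in an event $A_i=\{\tilde Y_i=y_i\}$. By Lemma B.2, $\beta_i=e_i(t)/\mathsf P(A_i)\le2$ for large $n$.

Using (V2), assign each such $i$ to a point $v\in V(t+K+1)$ for which $\mathsf P_u(T_i)\ge e_i(t)$ whenever $\|u-v\|\le K+1$. Let $N_v$ be the set of indices assigned to $v$, and put $X_v=\sum_{i\in N_v}\beta_i\mathbb I(A_i)$. Then $\bar\Pi(u)\ge X_v$ for $\|u-v\|\le K+1$, so Step 2 gives
$$
X_v\,\mathbb I(\|\tilde S_n-v\|\le K)=o_{\mathsf P}(1). \tag{10}
$$

The left side is a function of $\tilde Y$. By (8) and Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6), the law of $\tilde Y$ under $\mathsf P_v$ is contiguous to that under $\mathsf P_0$, and $\tilde S_n\rightsquigarrow\mathcal N(v,I_d)$ under $\mathsf P_v$. So (10) also holds under $\mathsf P_v$, and
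$$
\liminf_n\mathbb E_ve^{-X_v}\ge\mathsf P(\chi_d^2\le K^2).
$$

On the other hand, $\mathsf P_v(A_i)\ge\mathsf P(A_i)/2$ for large $n$, and $1-e^{-\beta_i}\ge\beta_i/3$. Independence gives
$$
\mathbb E_ve^{-X_v}\le\exp\Big\{-\sum_{i\in N_v}e_i(t)/6\Big\}.
$$
Summing over the $2d$ points $v$, we get $\limsup_nL_n(t)\le-12d\log\mathsf P(\chi_d^2\le K^2)$. Let $K\to\infty$. □

*Proof of Corollary 3.2.* For every $t$, (5) gives $L_n(t)=0$ eventually. The sum in (c) is also eventually zero. □

### B.3 Asymptotics with regular tails

Under Assumption 1 there is an $x_0\in(0,1/2)$ such that $rR^{1/\nu-1}$ is nondecreasing on $\{R\le x_0\}$. Thus $R^{1/\nu}$ is convex there. Since $r$ is bounded, $R^{1/\nu}$ is also Lipschitz on $\mathbb R$. Decreasing $x_0$ if necessary, the same statements hold for $1-R$. Below, $C$ denotes a constant that depends on none of $i$, $n$, and $t$.

**Lemma B.5.** *Under Assumption 1:*

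1. *$e_i(t)\le C(t\max_j\sigma_{ij})^\nu$;*
2. *if $e_i(t)\le x_0$ and $0<t'\le t$, then $e_i(t')\le C(t'/t)^\nu e_i(t)$;*
3. *if $B(128)\subseteq\Theta$ and $e_i(128)\le x_0$, then $\mathbb E(\|s_i\|^2;\|s_i\|>1)\le Ce_i(128)$.*

*Proof.* If $p_T(t')\ge\frac32p_T(0)$, then
$$
p_T(t')^{1/\nu}\le C\{p_T(t')^{1/\nu}-p_T(0)^{1/\nu}\}.
$$
With $t'=t$, the Lipschitz property gives part 1. In part 2, such a tail has $p_T(t)\le e_i(t)\le x_0$, so $p_T^{1/\nu}$ is convex on $[0,t]$. The difference in braces is then at most $(t'/t)e_i(t)^{1/\nu}$.

For part 3, consider a category with interval $(a,b)$, probability $p$, and score $s=\{r(b)z_b-r(a)z_a\}/p$. Here $z_w$ and $g_w$ denote the gradient and speed of the endpoint $w$, and infinite endpoints contribute zero.

If the interval is long, then $\|s\|\le\sum_wg_wq(w)/p$ and $q(w)/p\le16$. If it is short, let $w$ be the endpoint with the larger $\omega$. Lemma B.1(i) gives
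$$
r(w)(b-a)/2\le p\le q(w),\qquad |r(b)-r(a)|\le4r(w)(b-a)/\omega(w).
$$
Together with (4), this yields $\|s\|\le8g_w+1/32$. In both cases,
$$
\|s\|\le\tfrac12+32\max_wg_w\min\{1,q(w)/p\}.
$$
So if $\|s\|>1$, we can select an endpoint $w$ with
$$
g_w>1/64,\qquad p\|s\|^2\le Cg_w^2\min\{p,q(w)\}.
$$

Put $e=e_i(128)$. By Lemma B.1(ii), the smaller tail of $w$ has $p_T(128)\le e$. Convexity of $p_T^{1/\nu}$ gives $q(w)(1+128g_w/\nu)^\nu\le e$. Hence $q(w)\le e$ and $g_w^2\le C\{e/q(w)\}^{2/\nu}$.

For $l\ge0$, consider the categories whose selected endpoint has $2^{-l-1}e<q(w)\le2^{-l}e$. All but at most two of their intervals lie in $\{q\le2^{-l}e\}$, a set of probability $2^{1-l}e$. Their values of $\min\{p,q(w)\}$ therefore sum to at most $2^{2-l}e$. It follows that
$$
\mathbb E(\|s_i\|^2;\|s_i\|>1)\le Ce\sum_{l\ge0}2^{l(2/\nu-1)},
$$
and the series converges because $\nu>2$. □

The converse in Theorem 3.3 rests on a conflict between two growth rates. A normal limit forces $L_n(t)$ to grow at most quadratically in $t$, whereas Lemma B.5 makes it grow faster unless it vanishes. Bounding the tails of an MLE through Hellinger affinities is an idea from Ibragimov and Has'minskii (1981). We use it in the opposite direction.

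*Proof of Theorem 3.3.* The first claim follows from Lemma B.5(3) and Theorem 3.1. For the converse, (a) holds by (V1). We prove (b) in four steps.

*Step 1: $\max_ie_i(t)\to0$ for every $t$.* Suppose not. Along a subsequence, some $Y_i$ has a tail $T$ with $p_T(t)\ge\max\{\epsilon,\frac32p_T(0)\}$. By symmetry, take $T=\{Y_i\le j\}$. By (5), $\mathsf P(T)\le9t^2h_n\to0$.

Since $r$ is positive, $c_{ij}\to-\infty$, while $c_{ij}+t\sigma_{ij}$ is bounded below. Hence $\sigma_{ij}\to\infty$. Let $U_n$ be the unit ball centered at $(t+2)z_{ij}/\sigma_{ij}$. Then $\inf_{u\in U_n}c_{ij}(u)\to\infty$.

By (a) and (4), interval lengths at most double on $U_n$. Thus every category $y>j$, with interval $(a,b)$ at the true parameter, satisfies
$$
\sup_{u\in U_n}f_u^i(y)\le o(1)\min(1,b-a),
$$
uniformly in $y$. If $(a,b)$ meets $[-K,K]$, then $f_0^i(y)\ge\min(1,b-a)\min_{|w|\le K+1}r(w)$. The observed interval meets $[-K,K]$ with probability at least $R(K)-R(-K)$. Therefore $\sup_{U_n}\lambda_i\to-\infty$ in probability.

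The other observations contribute at most $(t+3)\|S_n-s_i\|=O_{\mathsf P}(1)$ to $\Lambda$ on $U_n$. Hence $\mathsf P(\hat u_n\in U_n)\to0$. The centers of the $U_n$ are bounded, so this contradicts the normal limit.

*Step 2: the likelihood near the origin.* Let
$$
H_i(u)=\sum_y\{f_u^i(y)^{1/2}-f_0^i(y)^{1/2}\}^2,\qquad H=\sum_iH_i .
$$
Then $\mathbb Ee^{\Lambda(u)/2}=\prod_i\{1-H_i(u)/2\}$, which gives
$$
\mathbb Ee^{\Lambda(u)/2}\le e^{-H(u)/2},\qquad \mathbb E(e^{\Lambda(u)/2}-1)^2\le H(u). \tag{11}
$$

Put $t_0=32\cdot256$. For $0<\|u\|\le1$, clip at level $t_0\|u\|$. By Lemma B.2(1), at both $0$ and $u$, the squared Hellinger distance between the laws of $Y_i$ and $\tilde Y_i$ is at most $4e_i(t_0\|u\|)$. By Lemmas B.2(2) and B.3, that between the two laws of $\tilde Y_i$ is at most $2\mathbb E(u^{\mathsf T}s_i)^2$.

The triangle inequality, Step 1, and Lemma B.5(2) now give, for large $n$ and all such $u$,
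$$
H(u)\le C\{\|u\|^2+L_n(t_0\|u\|)\}\le C\|u\|^2\{1+L_n(t_0)\}.
$$
The convex hull of $V(\delta)$ contains $B(\delta)$. By concavity, (11), and Markov's inequality, there is a constant $C_1\ge d$ such that
$$
\mathsf P\Big(\inf_{B(\delta)}\Lambda<-1\Big)\le C_1\delta^2\{1+L_n(t_0)\},\qquad0<\delta\le d^{-1/2}. \tag{12}
$$

*Step 3: at most quadratic growth.* By the normal limit, there is a constant $C_2$ such that, for every $t\ge1$, every $v\in V(t+1)$, and all large $n$,
$$
\mathsf P\{\|\hat u_n-2v\|\le1,\ \Lambda(\hat u_n)\ge0\}\ge2e^{-C_2t^2}.
$$
Choose $\delta$ so that the right side of (12) equals $e^{-C_2t^2}$. With probability at least $e^{-C_2t^2}$, the displayed event occurs and $\Lambda\ge-1$ on $B(\delta)$. Concavity then gives $\Lambda\ge-1/2$ on $\hat u_n/2+B(\delta/2)$, which is a subset of $v+B(1)$.

Integrating $e^{\Lambda/2}$ over $v+B(1)$ and using (11), we obtain
$$
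e^{-C_2t^2}\,e^{-1/4}(\delta/2)^d\le\max_{\|u-v\|\le1}e^{-H(u)/2}.
$$
Thus there is a non-stochastic $u_v$ within distance one of $v$ such that
$$
H(u_v)\le C\big[t^2+\log\{1+L_n(t_0)\}\big].
$$

If $T$ attains $e_i(t)>0$, then (V2) gives a $v$ with $\mathsf P_{u_v}(T)\ge e_i(t)\ge\frac32\mathsf P(T)$. For that $v$,
$$
H_i(u_v)\ge\{\mathsf P_{u_v}(T)^{1/2}-\mathsf P(T)^{1/2}\}^2\ge\{1-(2/3)^{1/2}\}^2e_i(t).
$$
Summing over $i$ and $v$ shows that, for each $t\ge1$ and all large $n$,
$$
L_n(t)\le C\big[t^2+\log\{1+L_n(t_0)\}\big].
$$
Taking $t=t_0$ shows that $L_n(t_0)$ is bounded. Hence $\limsup_nL_n(t)\le Ct^2$ for every $t\ge1$.

*Step 4: conclusion.* Fix $t'>0$. By Steps 1 and 3 and Lemma B.5(2),
$$
\limsup_nL_n(t')\le C(t'/t)^\nu t^2\quad\text{for every }t\ge\max(1,t').
$$
Since $\nu>2$, letting $t\to\infty$ proves (b). □

*Proof of Corollary 3.4.* Sum the bound in Lemma B.5(1) over $i$. □

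*Proof of Corollary 3.5.* By Theorem 3.3, it suffices to show that (b) and (3) are equivalent. Put $\eta_i=|x_i^{\mathsf T}\theta_*|$. The speed of the $i$th cut point is at least $\sigma_i/2$. If $t\sigma_i\ge1$, Lemma B.1(ii) therefore gives $R(t\sigma_i-\eta_i)\le e_i(4t)$. Since $e^w\le2R(w)$ when $R(w)\le1/2$, (b) implies (3).

Conversely, suppose (3) holds. Since $\log R$ is 1-Lipschitz, $e_i(t)>0$ implies $3t\sigma_i\ge1$. By (3), $\eta_i\to\infty$ uniformly over such $i$. Eventually, then, only the smaller tail can increase by a factor of $3/2$, and $e_i(t)\le\exp(3t\sigma_i-\eta_i)$. Summing gives (b). □

**Theorem B.6.** *Under Assumption 1, (a), and (b), the Fisher information $\mathcal I_n(\hat\theta_n)$ at an MLE satisfies $\mathcal I_n^{-1/2}\mathcal I_n(\hat\theta_n)\mathcal I_n^{-1/2}\to I_d$ in probability.*

*Proof.* Since $\hat u_n=O_{\mathsf P}(1)$, it suffices to consider the information along an arbitrary bounded non-stochastic sequence $u_n$. Clip at a level $t_n\to\infty$ with $B(t_n)\subseteq\Theta$ and $L_n(t_n)\to0$. Lemmas B.2(3), B.3, and B.5 do not use $\mathcal I_n=I_d$, so they can be applied with $u_n$ as the true parameter. Lemma B.2(3) also holds for any choice of clipping indices.

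Both tail probabilities of a cut point that is not fast change by a factor $1+o(1)$ on bounded sets. The smaller tail of a fast cut point has probability at most $e_i(t_n)=o(1)$ throughout $B(t_n)$. Hence the value of $e_i(128)$ computed at $u_n$ is eventually at most $e_i(t_n)$. By Lemmas B.5(3) and B.2, the information matrices of $Y$ and $\tilde Y$ at $u_n$ differ by $o(1)$.

For fixed $v$, Lemma B.3 shows that the information of $\tilde Y$ at $u_n$ in direction $v$ is
$$
\{1+o(1)\}\sum_i\mathbb E_{u_n}\{\tilde\lambda_i(u_n+v)-\tilde\lambda_i(u_n)\}^2 .
$$
By Lemma B.2(2), replacing $\mathbb E_{u_n}$ with $\mathbb E$ changes this by a factor $1+o(1)$. Lemma B.3 at the origin then shows that it equals $\sum_i\mathbb E(v^{\mathsf T}\tilde s_i)^2+o(1)$, which tends to $\|v\|^2$. □
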